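\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}_T^{\mathrm{d}}}

\begin{document}

\title{A Short Proof of the Dynamic Regret Bounds of Online Mirror Descent for Relatively Smooth Convex Cost Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regret compares an online algorithm with a benchmark that is allowed to move. Eshraghi and Liang bounded it for online mirror descent under relative smoothness, in terms of the path length and either the functional variation or the gradient variation. Their analysis imports three lemmas and treats the two bounds by separate arguments. In this letter, we derive both bounds, with the same constants, from one chain of three inequalities. The chain comes from taking the tangent of the update's objective at its minimizer, and it needs no tool beyond first-order optimality. We first obtain the functional variation bound by shifting the time index. We then obtain the gradient variation bound by adding a linear term to each cost function. This substitution replaces the whole second proof, avoids a faulty step in it, and shows that neither the costs nor the regularization function need be strongly convex. Finally, we illustrate the analysis on two scalar examples.
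\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{nline} convex optimization is a game of $T$ rounds on a convex set $\X$. In round $t$, the decision maker commits to a point $x_t\in\X$. Only afterwards does it learn the convex cost function $f_t$ and pay $f_t(x_t)$. The static regret compares the total payment with that of the best single point \cite{shalev}. When the costs drift, no single point is a good benchmark, and one turns to the \textit{dynamic regret} against arbitrary comparators $u_1,\ldots,u_T\in\X$ \cite{zinkevich}:
\begin{align}
\Reg=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).
\end{align}

Bounds on this quantity depend on how quickly the problem changes. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the path length, functional variation, and gradient variation are, respectively,
\begin{align}
C_T&=\sum_{t=1}^T\|u_{t+1}-u_t\|,\\
V_T&=\sum_{t=1}^T\sup_{x\in\X}|f_{t+1}(x)-f_t(x)|,\\
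G_T&=\sum_{t=1}^T\sup_{x\in\X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|_*.
\end{align}
For Lipschitz costs, gradient descent and mirror descent have dynamic regret $O(\sqrt T(1+C_T))$ \cite{zinkevich,hall}. The functional variation is studied in \cite{besbes}, a squared form of the gradient variation in \cite{chiang}, and measures of all three kinds together in \cite{jadbabaie}.

Relative smoothness \cite{bbt,lfn} compares the curvature of a cost with that of a regularization function rather than a squared norm. Eshraghi and Liang \cite{el} applied it to the online setting. They proved that mirror descent has dynamic regret $O(1+C_T+V_T)$, and also $O(1+C_T+G_T)$ under strong convexity assumptions. Their proofs import the three-point identity, a three-point descent inequality, and a proximal inequality. Each of the two bounds then receives its own per-round estimate and its own summation.

The shortest alternative that we can assemble from the literature covers the first bound. It starts from the one-step estimate of Lu, Freund, and Nesterov \cite[proof of Theorem~3.1]{lfn}, which rests on the three-point property \cite{ct,tseng}. It then sums over time as Campolongo and Orabona \cite{co} do for implicit updates. The simplified offline analysis in \cite{zls} rewrites a mirror step as an implicit step, and it also relies on \cite{ct}. None of these works treats $G_T$.

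In this letter, we prove both bounds of \cite{el} by one self-contained argument. First, we replace the three-point lemmas by a single observation: the objective of the update is a multiple of the regularization function plus an affine function, so its tangent can be read off directly. One summation and an index shift then give the $V_T$ bound. Second, we show that the $G_T$ bound needs no analysis of its own, because a step on the previous cost is also a step on the current cost plus a linear term. Finally, we give an example in which our estimate is exact, and another in which an intermediate inequality of \cite{el} fails.

Several ingredients are known. The one-step estimate is that of \cite{lfn} (see also \cite{bbt}), and we handle the path length and the index shift as in \cite{co,el}. Viewing a step as the minimization of an upper model is standard \cite{mairal}. So is the fact that affine terms do not change a Bregman divergence, which also underlies the three-point property. The quantity bounded in our lemma is a dynamic form of the forward regret of \cite{saha,joulani}, and treating the previous gradient as a guess of the current one goes back to \cite{chiang,rakhlin}. Our contribution is the shorter derivation and the reduction of both theorems to one statement.

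\section{Dynamic Regret of Online Mirror Descent}

Let $\X\subset\mathbb{R}^d$ be convex and compact, and let the costs and the regularization function $r$ be convex and differentiable on $\X$. We write the \textit{tangent} of a differentiable function $\phi$ at $x$ as
\begin{align*}
L_x\phi(u)=\phi(x)+\langle\nabla\phi(x),u-x\rangle .
\end{align*}
The operation $L_x$ is linear in $\phi$ and leaves affine functions unchanged. The Bregman divergence is the height of $r$ above its tangent:
\begin{align}\label{eq_breg}
D_r(u,x)=r(u)-L_xr(u)\geq0 .
\end{align}

Online mirror descent with step size $\eta=1/\beta$, where $\beta>0$, chooses
\begin{align}\label{eq_omd}
x_{t+1}\in\operatorname*{argmin}_{x\in\X}\big\{\langle\nabla f_t(x_t),x\rangle+\beta D_r(x,x_t)\big\},
\end{align}
with ties broken arbitrarily. More generally, we call $y$ a \textit{mirror step from $x$ on $\phi$} if it minimizes $\langle\nabla\phi(x),\cdot\rangle+\beta D_r(\cdot,x)$ over $\X$. This notion depends on $\phi$ only through $\nabla\phi(x)$.

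The regularity measures involve the indices $0$ and $T+1$. The point $u_{T+1}\in\X$ and the function $f_{T+1}$ are arbitrary, so one may take $u_{T+1}=u_T$ and $f_{T+1}=f_T$. As is implicit in \cite{el}, the pair $(x_0,f_0)$ is such that \eqref{eq_omd} also holds for $t=0$. A run that starts from a given $x_1$ is covered by $x_0=x_1$ and $f_0=0$.

\textit{Assumption 1.} For some $\gamma>0$ and all $x,y,z\in\X$,
\begin{align*}
|D_r(x,z)-D_r(y,z)|\leq\gamma\|x-y\| .
\end{align*}

\subsection{Relatively Smooth Cost Functions}

We begin with the bound in terms of the functional variation.

\textit{Definition 1:} We call $f$ \textit{$\beta$-smooth relative to $r$} if
\begin{align*}
f(y)\leq L_xf(y)+\beta D_r(y,x),\quad\forall x,y\in\X .
\end{align*}

\textit{Assumption 2.} Each of $f_1,\ldots,f_T$ is convex and $\beta$-smooth relative to $r$.

The following is Theorem~1 of \cite{el}.

\begin{theorem}\label{thm_V}
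Let Assumptions 1 and 2 hold, and let $R=\max_{x,y\in\X}D_r(x,y)$. For all comparators in $\X$, the iterates \eqref{eq_omd} satisfy
\begin{align*}
\Reg\leq\beta R+f_1(x_1)-f_{T+1}(x_{T+1})+\gamma\beta C_T+V_T .
\end{align*}
\end{theorem}

We prove Theorem~\ref{thm_V} in App.~B, from the lemma in App.~A.

\textit{Remark 1.} The proof in \cite{el} produces the term $D_r(x_{t+1},x_t)$ twice, from two different lemmas, in order to cancel it. In our proof this term is never written down. The step minimizes an upper model of the cost, and the tangent of that model at the minimizer stays above the minimum value on all of $\X$. Evaluating this tangent at the comparator gives the per-round estimate directly.

\subsection{Relatively Smooth and Strongly Convex Cost Functions}

We now turn to the gradient variation, and allow a lower bound on the curvature.

\textit{Definition 2:} We call $f$ \textit{$\lambda$-strongly convex relative to $r$} if
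\begin{align*}
f(y)\geq L_xf(y)+\lambda D_r(y,x),\quad\forall x,y\in\X .
\end{align*}

\textit{Assumption 3.} For some $\lambda\in[0,\beta]$, each of $f_1,\ldots,f_T$ is $\beta$-smooth and $\lambda$-strongly convex relative to $r$.

For $\lambda=0$, this is Assumption~2. The corresponding assumption in \cite{el} further requires that $\lambda>0$ and that $r$ be $1$-strongly convex in a norm. Hence the next statement contains Theorem~2 of \cite{el}.

\begin{theorem}\label{thm_G}
Let Assumptions 1 and 3 hold, and let $M=\max_{x\in\X}\|x\|$. For all comparators in $\X$, the iterates \eqref{eq_omd} satisfy
\begin{align*}
\Reg\leq(\beta-\lambda)D_r(u_1,x_0)+(\beta-\lambda)\gamma C_T+2MG_T .
\end{align*}
\end{theorem}

We prove Theorem~\ref{thm_G} in App.~C, by a substitution in the same lemma.

Since $\lambda=0$ is allowed, both theorems apply under Assumptions 1 and 2. Moreover, $f_{T+1}\geq f_1-V_T$ on $\X$, so
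\begin{align*}
f_1(x_1)-f_{T+1}(x_{T+1})\leq f_1(x_1)-\min_{\X}f_1+V_T .
\end{align*}
This proves Corollary~3 of \cite{el} without any strong convexity.

\begin{corollary}
If Assumptions 1 and 2 hold, then $\Reg\leq O(1+C_T+\min(V_T,G_T))$.
\end{corollary}

\textit{Remark 2.} The two theorems are two ways to pay for the same delay. Lemma~\ref{lem} bounds the regret of a decision maker that takes its step before it is charged, whereas the online algorithm is charged first. Shifting the costs by one round removes this mismatch at the price $V_T$, up to the two end terms. Adding a linear term to each cost removes it at the price $2MG_T$.

\textit{Remark 3.} Under Assumption~3, one may keep $\lambda$ in App.~B instead of setting it to zero. The terms $\beta R+\gamma\beta C_T$ in Theorem~\ref{thm_V} then improve to $(\beta-\lambda)(D_r(u_1,x_1)+\gamma C_T)$.

\section{Numerical Examples}

Both examples can be checked by hand, and neither is used in the proofs. Let $\X=[-1,1]$, $r(x)=x^2/2$, and $f_t(x)=x^2/2-a_tx$ with $a_t\in[-1,1]$. Then $\beta=\lambda=1$, and the update is $x_{t+1}=a_t$.

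In the first example, we take $a_t=u_t=(-1)^t$ and $x_1=1$. Every round has $f_t(x_t)=3/2$ and $f_t(u_t)=-1/2$. Thus $\Reg=2T=V_T$, the end terms cancel, and the bound of Remark~3 holds with equality.

Next, we take $T=1$, $x_0=a_0=0$, and $u_1=a_1=1$. Then $x_1=0$ and the regret is $1/2$. Write $\delta_t=\nabla f_t(x_{t-1})-\nabla f_{t-1}(x_{t-1})$. For $\beta=\lambda$, the proof of Theorem~2 in the arXiv version of \cite{el} bounds the regret of round $t$ by $\|\delta_t\|_*\|x_t-x_{t-1}\|$, which is zero here. The cause is that $\langle\nabla f_{t-1}(x_{t-1}),u_t-x_{t-1}\rangle$ is cancelled there against $\langle\nabla f_t(x_{t-1}),u_t-x_{t-1}\rangle$. The correct error term is $\langle\delta_t,x_t-u_t\rangle$, as App.~C shows, and the statement of the theorem is unaffected.

\section{Conclusion}

In this letter, we have reduced the dynamic regret analysis of online mirror descent under relative smoothness to one tangent computation and one telescoping sum. The bounds of Eshraghi and Liang follow with their original constants, one by a shift in time and the other by a linear change of the costs. The same argument shows that the bound $O(1+C_T+\min(V_T,G_T))$ does not require strong convexity.

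\section*{Appendix}

\subsection*{A. Helper Lemma}

\begin{lemma}\label{lem}
Let Assumption~1 hold, and let $\phi_1,\ldots,\phi_T$ satisfy Assumption~3 in place of the costs. If $y_0\in\X$ and each $y_t$ is a mirror step from $y_{t-1}$ on $\phi_t$, then
\begin{align*}
\sum_{t=1}^T\big(\phi_t(y_t)-\phi_t(u_t)\big)\leq(\beta-\lambda)\big(D_r(u_1,y_0)+\gamma C_T\big).
\end{align*}
\end{lemma}

\textit{Proof.} Fix $t$ and write $(\phi,x,y,u)$ for $(\phi_t,y_{t-1},y_t,u_t)$. Up to a constant, the function that $y$ minimizes is
\begin{align*}
m=L_x\phi+\beta(r-L_xr).
\end{align*}
All its terms other than $\beta r$ are affine, so its tangent at $y$ is obtained by replacing that $r$ with $L_yr$. Therefore,
\begin{align}
\phi(y)&\leq m(y)\leq L_ym(u)\nonumber\\
&=L_x\phi(u)+\beta\big(D_r(u,x)-D_r(u,y)\big)\nonumber\\
&\leq\phi(u)+(\beta-\lambda)\big(D_r(u,x)-D_r(u,y)\big).\label{eq_chain}
\end{align}
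The first inequality is Definition~1. The second says that $\langle\nabla m(y),u-y\rangle\geq0$, which holds because $y$ minimizes $m$ on the segment from $y$ to $u$. The equality uses \eqref{eq_breg}. The last inequality is Definition~2 together with $\lambda D_r(u,y)\geq0$.

Now let $d_t=D_r(u_t,y_{t-1})$. By Assumption~1,
\begin{align*}
D_r(u,x)-D_r(u,y)\leq d_t-d_{t+1}+\gamma\|u_{t+1}-u_t\| .
\end{align*}
Insert this in \eqref{eq_chain}, sum over $t$, and use $d_{T+1}\geq0$. \hfill$\square$

\subsection*{B. Proof of Theorem~\ref{thm_V}}

Lemma~\ref{lem} with $\phi_t=f_t$, $y_t=x_{t+1}$, and $\lambda=0$ gives
\begin{align*}
\sum_{t=1}^T\big(f_t(x_{t+1})-f_t(u_t)\big)\leq\beta R+\gamma\beta C_T .
\end{align*}
Replacing each $f_t(x_{t+1})$ by $f_{t+1}(x_{t+1})$ raises the left side by at most $V_T$ and turns it into $\Reg-f_1(x_1)+f_{T+1}(x_{T+1})$. \hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm_G}}

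Let $\delta_t=\nabla f_t(x_{t-1})-\nabla f_{t-1}(x_{t-1})$ and $\phi_t=f_t-\langle\delta_t,\cdot\rangle$. A linear term cancels from both sides of Definitions 1 and 2, so the functions $\phi_t$ satisfy Assumption~3. Since $\nabla\phi_t(x_{t-1})=\nabla f_{t-1}(x_{t-1})$, the point $x_t$ is a mirror step from $x_{t-1}$ on $\phi_t$. Lemma~\ref{lem} with $y_t=x_t$ therefore reads
\begin{align*}
\Reg-\sum_{t=1}^T\langle\delta_t,x_t-u_t\rangle\leq(\beta-\lambda)\big(D_r(u_1,x_0)+\gamma C_T\big).
\end{align*}
The sum is at most $\sum_t\|\delta_t\|_*\|x_t-u_t\|\leq2MG_T$. \hfill$\square$

\end{document}
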